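\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[dvipsnames]{xcolor}
\usepackage{pgfplots}
\usepgfplotslibrary{fillbetween}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Strong Log-Concavity Implies the Optimal Correlation Gap\\
for Gross Substitutes, but Not for Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that a sample from any strongly log-concave distribution attains a $1-1/e$ fraction of the best expected value allowed by its marginals, for every matroid rank function and, more generally, every sum of gross substitutes valuations.
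This is the optimal constant of independent sampling, although these distributions can be positively correlated.
We also show that the statement is false for monotone submodular functions.
\end{abstract}

\section{Introduction}
Let $X$ be a random subset of $V=\{1,\ldots,n\}$ with distribution $p$.
We denote its marginals by $x_i=\Pr(i\in X)$, and its generating polynomial by
\begin{align*}
g_p(z)=\sum_{S\subseteq V}p(S)z^S,\qquad\text{where } z^S=\prod_{i\in S}z_i.
\end{align*}
For a vector $y$ we write $y(S)=\sum_{i\in S}y_i$, and we abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$.
A \emph{valuation} is a nondecreasing function $f:2^V\to\R$ with $f(\varnothing)=0$.

\begin{definition}[\citealp{gurvits09,anari18,branden20}]
The distribution $p$ is strongly log-concave (SLC) if $g_p$ and each of its partial derivatives, of every order, is either zero or log-concave on $\R_{>0}^n$.
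\end{definition}

\begin{definition}[\citealp{kelso82,fujishige03}]\label{def:gs}
A valuation $f$ is gross substitutes if, for all $S,T\subseteq V$ and $i\in S\setminus T$, the inequality
\begin{align*}
f(S)+f(T)\le f(S')+f(T')
\end{align*}
holds for $(S',T')=(S-i,\,T+i)$, or for $(S',T')=(S-i+j,\,T+i-j)$ with some $j\in T\setminus S$.
\end{definition}

Sums of gross substitutes valuations are submodular.
They include weighted matroid rank functions, coverage and facility location functions, and assignment valuations.

\begin{definition}[\citealp{calinescu07}]
The concave closure of a valuation $f$ at $y\in\R_{\ge0}^n$ is
\begin{align*}
f^+(y)=\max\big\{\E f(Y)\;:\;Y\text{ a random subset of }V\text{ with }\Pr(i\in Y)\le y_i\text{ for all }i\big\}.
\end{align*}
\end{definition}

\citet{robinson19} proposed SLC distributions as models of diversity, and conjectured that they are log-submodular.
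When diversity is measured by a submodular valuation $f$, the standard guarantee for a random set is the correlation gap inequality
\begin{align}
\E f(X)\ge(1-1/e)\,f^+(x).\label{eq:gap}
\end{align}
It holds for independent elements \citep{calinescu07,agrawal10}.
It also holds under negative association \citep{christofides04} and weak negative regression \citep{qiu22}, because then $\E f(X)$ is at least its value under independence.
The conjecture would have made every SLC distribution of fixed cardinality negatively associated, by the argument of \citet{feder92}, and so would have given \eqref{eq:gap} for all of them.

\citet{gotovos19} disproved the conjecture, and his example also rules out the comparison with independence, already for a matroid of rank one (see Section~\ref{sec:illustration}).
For coverage functions, \eqref{eq:gap} still follows from the tangent bound $g_p(\one-w)\le e^{-x\cdot w}$, a form of which underlies entropic independence \citep{anari22}.
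Functional inequalities for SLC distributions \citep{cryan21,chen26} control the fluctuations of $f(X)$ around its mean, but do not locate the mean.
To our knowledge, \eqref{eq:gap} was not known for general matroid rank functions.
We show that it survives the failure of log-submodularity with no loss in the constant.

\begin{theorem}\label{thm:main}
If $p$ is SLC and $f$ is a sum of gross substitutes valuations, then for every $\beta>0$,
\begin{align*}
\E f(X)\ge(1-e^{-\beta})\,f^+(x/\beta).
\end{align*}
\end{theorem}

The case $\beta=1$ is \eqref{eq:gap}.
The constant is optimal for each $\beta$: take $f(S)=\min\{1,|S|\}$ and independent elements with $x_i=\beta/n$, and let $n\to\infty$.
Unlike the results cited above, the theorem does not extend to all submodular valuations.

\begin{theorem}\label{thm:counter}
There are an SLC distribution and a submodular valuation that violate \eqref{eq:gap}.
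\end{theorem}

Our main tool is Theorem~\ref{thm:rank}, which compares the rank of $X$ in an arbitrary matroid with the number of occupied bins in a Poisson balls-and-bins model.
It also gives a Chernoff bound for the rank and an optimal contention resolution scheme.

\section{Rank bound}\label{sec:rank}
Let $M$ be a matroid on $V$ with rank function $r$ and rank $k$, and let $F_0$ be its set of loops.
As long as $F_{\ell-1}\ne V$, choose a flat $F_\ell\supsetneq F_{\ell-1}$ that maximizes
\begin{align}
\tau_\ell=\frac{x(F_\ell\setminus F_{\ell-1})}{k_\ell},\qquad\text{where }k_\ell=r(F_\ell)-r(F_{\ell-1}).\label{eq:chain}
\end{align}
This is the usual decomposition of a matroid by density \citep{fujishige80}.
We have $\tau_{\ell+1}\le\tau_\ell$, since otherwise $F_{\ell+1}$ would have been a better choice than $F_\ell$.
Listing each $\tau_\ell$ with multiplicity $k_\ell$ gives the \emph{densities} $\rho_1\ge\cdots\ge\rho_k$ of $x$ in $M$.
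For example, if $x$ is $\rho$ times a point of the base polytope, then all densities equal $\rho$.

\begin{theorem}\label{thm:rank}
Let $p$ be SLC.
Let $Z$ be the number of empty bins when $k$ bins receive independent Poisson numbers of balls with means $\rho_1,\ldots,\rho_k$.
Then, for every integer $j\ge0$,
\begin{align*}
\E\binom{k-r(X)}{j}\le\E\binom{Z}{j}.
\end{align*}
In particular, $\E\,r(X)\ge\sum_{t=1}^k(1-e^{-\rho_t})$.
\end{theorem}

Equality is approached, for all $j$ at once, when $M$ is a direct sum of matroids of rank one and the elements are independent with small marginals.

The proof reweights $p$ one element at a time until a rank constraint becomes tight, and then splits the matroid.
Splitting at a tight set is familiar from pipage rounding \citep{calinescu07}, and writing a measure as a mixture of its reweightings is the basis of localization schemes \citep{chen22}.
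The important choice here is to impose the rank constraints on the gradient of $g_p$ at a point other than $\one$, rather than on the marginals.
Both the constraints and the quantity to be bounded are then linear in $p$, so nothing is lost in the reweighting.

\paragraph{Bounding pairs.}
We allow unnormalized weights $p:2^V\to\R_{\ge0}$, and call $p$ \emph{log-concave} if $g_p$ is zero or log-concave on $\R_{>0}^V$.
This property is preserved by rescaling a variable and by taking limits, and hence also by fixing a variable at $0$ or $1$.
A pair $(C,y)$ with $C\ge0$ and $y\in\R_{\ge0}^V$ \emph{bounds} $p$ if
\begin{align*}
g_p(\one-w)\le Ce^{-y\cdot w}\qquad\text{for all }w\in[0,1]^V.
\end{align*}
A concave function lies below its tangent planes.
Thus, for each $u\in[0,1)^V$, a nonzero log-concave $p$ is bounded by the \emph{tangent pair}
\begin{align}
y=\frac{\nabla g_p(\one-u)}{g_p(\one-u)},\qquad C=g_p(\one-u)\,e^{y\cdot u}.\label{eq:tangent}
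\end{align}
For a distribution and $u=0$, this pair is $(1,x)$.

\paragraph{Balanced vectors.}
Consider a loopless matroid $M$ of rank $k\ge1$ on a set $E\subseteq V$.
The \emph{deficiency} of $S\subseteq V$ is $d_M(S)=k-r(S\cap E)$.
A vector $y\ge0$ is \emph{balanced} for $M$, with density $\tau=y(E)/k$, if
\begin{align}
y(A)\le\tau\,r(A)\qquad\text{for all }A\subseteq E.\label{eq:balanced}
\end{align}
By taking closures, it is enough to check \eqref{eq:balanced} on \emph{proper} flats, that is, flats other than $\varnothing$ and $E$.
A balanced vector is \emph{tight} if equality holds on some proper flat.

\begin{proposition}\label{prop:split}
If $F$ is a proper flat, then the restriction $M|F$ and the contraction $M/F$ are loopless of positive rank, and $d_M\le d_{M|F}+d_{M/F}$.
If, in addition, $y$ is balanced for $M$ with density $\tau$ and $y(F)=\tau r(F)$, then $y$ is balanced with density $\tau$ for both $M|F$ and $M/F$.
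\end{proposition}

\begin{proof}
The first claim is immediate from the definition of a proper flat.
For $S\subseteq E$, the inequality between deficiencies is $r(S\cap F)+r(S\cup F)\le r(S)+r(F)$, which is submodularity.
Balance for $M|F$ is clear.
For $A\subseteq E\setminus F$ we have $y(A)=y(A\cup F)-y(F)\le\tau\,(r(A\cup F)-r(F))$, with equality for $A=E\setminus F$.
\end{proof}

\begin{proposition}\label{prop:key}
Let $M_1,\ldots,M_L$ be loopless matroids of positive ranks $k_1,\ldots,k_L$, whose ground sets $V_1,\ldots,V_L$ partition $V$.
Given integers $0\le j_\ell\le k_\ell$, define
\begin{align*}
H(S)=\prod_{\ell=1}^L\binom{d_{M_\ell}(S)}{j_\ell}\Big/\binom{k_\ell}{j_\ell},
\qquad u_i=\frac{j_\ell}{k_\ell}\quad\text{for }i\in V_\ell.
\end{align*}
If $p$ is log-concave, $(C,y)$ bounds $p$, and $y$ is balanced for every $M_\ell$, then
\begin{align}
\sum_{S\subseteq V}p(S)H(S)\le Ce^{-y\cdot u}.\label{eq:key}
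\end{align}
\end{proposition}

\begin{proof}
We use induction on $\sum_\ell k_\ell^2$.
If $L=0$, then $V=\varnothing$ and \eqref{eq:key} reads $p(\varnothing)\le C$, which holds by assumption.
Now let $L\ge1$.
We call a vector balanced if it is balanced for every $M_\ell$, and tight if it is moreover tight for some $M_\ell$.
Balance is expressed by finitely many linear inequalities, one for each proper flat of each $M_\ell$.
Consequently, on a segment in $\R_{\ge0}^V$ that leads from a balanced vector to an unbalanced one, there is a last balanced point, and this point is tight.

\emph{Step 1: we may assume that $0<j_\ell<k_\ell$ for all $\ell$.}
Suppose that $j_\ell\in\{0,k_\ell\}$.
The $\ell$-th factor of $H(S)$ is $1$ if $j_\ell=0$.
If $j_\ell=k_\ell$, it is the indicator of $S\cap V_\ell=\varnothing$, because $M_\ell$ is loopless.
In both cases it equals $\prod_{i\in S\cap V_\ell}(1-u_i)$.
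Fixing $z_i=1-u_i$ for $i\in V_\ell$ in $g_p$ defines log-concave weights on the subsets of $V\setminus V_\ell$.
They are bounded by the constant $C\exp(-\sum_{i\in V_\ell}y_iu_i)$ together with the restriction of $y$.
The induction hypothesis for the other $L-1$ matroids is then exactly \eqref{eq:key}.

\emph{Step 2: \eqref{eq:key} holds for every log-concave $p$ and every bounding pair with $y$ tight.}
Split some $M_\ell$ at a proper flat where equality holds, as in Proposition~\ref{prop:split}.
Denote the ranks of the two minors by $k',k''$ and their deficiencies by $d',d''$.
By Vandermonde's identity,
\begin{align*}
\binom{d_{M_\ell}}{j_\ell}\le\binom{d'+d''}{j_\ell}=\sum\binom{d'}{j'}\binom{d''}{j''}
\qquad\text{and}\qquad
\binom{k_\ell}{j_\ell}=\sum\binom{k'}{j'}\binom{k''}{j''},
\end{align*}
where both sums are over $j'+j''=j_\ell$ with $0\le j'\le k'$ and $0\le j''\le k''$.
Hence $H$ is at most a convex combination of functions of the same form for the split family of matroids.
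The vector $y$ is balanced for this family, and both minors have the density $\tau$ that $M_\ell$ had.
The contribution of $V_\ell$ to the exponent $y\cdot u$ is therefore $\tau j'+\tau j''=\tau j_\ell$ in every term, as it was before the split.
Since $(k')^2+(k'')^2<k_\ell^2$, the induction hypothesis bounds every term by $Ce^{-y\cdot u}$.

\emph{Step 3: if $p$ is log-concave and $\nabla g_p(\one-u)$ is balanced, then}
\begin{align}
\sum_{S\subseteq V}p(S)H(S)\le g_p(\one-u).\label{eq:linear}
\end{align}
We use a second induction, on the size of the support of $p$.
If $p$ vanishes on all nonempty sets, both sides equal $p(\varnothing)$.
Suppose next that the support is a single nonempty set $S$, and choose $\ell$ with $S\cap V_\ell\ne\varnothing$.
By Step 1 the point $\one-u$ is positive, so the gradient is positive on $S$ and zero elsewhere.
Taking $A=S\cap V_\ell$ in \eqref{eq:balanced} shows that $d_{M_\ell}(S)=0$.
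Since $j_\ell\ge1$, we get $H(S)=0$, and \eqref{eq:linear} holds.

In the remaining case, some element $i$ belongs to some but not all sets in the support.
Write $p=p_0+p_1$, where $p_1$ is the restriction of $p$ to the sets containing $i$, and let
\begin{align*}
p_\theta=(1-\theta)p_0+\theta p_1,\qquad\theta\in[0,1].
\end{align*}
Each $p_\theta$ is log-concave: for $0<\theta<1$ its polynomial is a multiple of $g_p$ with $z_i$ rescaled, and $p_0,p_1$ are limits.
The vector $\nabla g_{p_\theta}(\one-u)$ is nonnegative and affine in $\theta$, so it is balanced on a closed interval of values of $\theta$, which contains $1/2$.
Both sides of \eqref{eq:linear} are linear in the weights and $p=2p_{1/2}$, so it suffices to prove \eqref{eq:linear} for $p_\theta$ at the endpoints of this interval.
At an endpoint $\theta\in\{0,1\}$ the support is smaller, and the second induction applies.
At any other endpoint the gradient is tight, and Step 2 applied to the tangent pair \eqref{eq:tangent} of $p_\theta$ gives \eqref{eq:linear}.

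\emph{Step 4: the general case.}
We may assume that $p\ne0$.
Let $(C_*,y_*)$ be the tangent pair \eqref{eq:tangent}.
Since $(C,y)$ bounds $p$,
\begin{align}
C_*e^{-y_*\cdot u}=g_p(\one-u)\le Ce^{-y\cdot u}.\label{eq:compare}
\end{align}
If $y_*$ is balanced, then \eqref{eq:linear} and \eqref{eq:compare} finish the proof.
Otherwise, $(1-\theta)y+\theta y_*$ is tight for some $\theta\in[0,1)$.
Together with the constant $C^{1-\theta}C_*^\theta$, this vector bounds $p$, as we see by taking a geometric mean of the two bounds.
Step 2 and \eqref{eq:compare} now give
\begin{align*}
\sum_{S\subseteq V}p(S)H(S)\le\big(Ce^{-y\cdot u}\big)^{1-\theta}\big(C_*e^{-y_*\cdot u}\big)^{\theta}\le Ce^{-y\cdot u}.
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We discard the loops of $M$ by fixing their variables at $1$.
Let $M_\ell=(M|F_\ell)/F_{\ell-1}$ for the flats in \eqref{eq:chain}.
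By the choice of $F_\ell$, the vector $x$ is balanced for $M_\ell$ with density $\tau_\ell$.
Repeated use of Proposition~\ref{prop:split} gives $k-r(X)\le\sum_\ell d_{M_\ell}(X)$.
Applying Vandermonde's identity, and then Proposition~\ref{prop:key} with the pair $(1,x)$, we obtain
\begin{align*}
\E\binom{k-r(X)}{j}
\le\sum_{j_1+\cdots+j_L=j}\E\prod_\ell\binom{d_{M_\ell}(X)}{j_\ell}
\le\sum_{j_1+\cdots+j_L=j}\ \prod_\ell\binom{k_\ell}{j_\ell}e^{-\tau_\ell j_\ell}.
\end{align*}
The last sum is the expected number of $j$-element sets of empty bins, which is $\E\binom{Z}{j}$.
\end{proof}

We record three consequences, in all of which $p$ is SLC.
For independent elements, spanning bounds like the one in the first corollary go back to \citet{karger98}.

\begin{corollary}
Let $\mu=\sum_{t}(1-e^{-\rho_t})$.
For $0\le\varepsilon\le1$,
\begin{align*}
\Pr\big(r(X)\le(1-\varepsilon)\mu\big)\le e^{-\varepsilon^2\mu/2}
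\qquad\text{and}\qquad
\Pr(X\text{ does not span }M)\le\sum_te^{-\rho_t}.
\end{align*}
\end{corollary}

\begin{proof}
For $s\ge0$, the expansion $e^{sd}=\sum_j(e^s-1)^j\binom dj$ has nonnegative coefficients.
Therefore
\begin{align*}
\E e^{-sr(X)}\le\E e^{-s(k-Z)}\le\exp\big(-\mu(1-e^{-s})\big)\le\exp\big(-\mu(s-s^2/2)\big),
\end{align*}
and Markov's inequality with $s=\varepsilon$ gives the first bound.
The second follows from the case $j=1$ of Theorem~\ref{thm:rank}.
\end{proof}

\begin{corollary}\label{cor:gap}
For every $\beta>0$, we have $\E\,r(X)\ge(1-e^{-\beta})\,r^+(x/\beta)$.
\end{corollary}

\begin{proof}
Let $F$ be the last flat $F_\ell$ with $\tau_\ell>\beta$, or $F_0$ if there is none.
Every set $Y$ satisfies $r(Y)\le r(F)+|Y\setminus F|$, so
\begin{align*}
r^+(x/\beta)\le r(F)+x(V\setminus F)/\beta=\sum_t\min\{1,\rho_t/\beta\}.
\end{align*}
The function $1-e^{-\rho}$ is concave and increasing, so it is at least $(1-e^{-\beta})\min\{1,\rho/\beta\}$ for $\rho\ge0$.
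The claim now follows from Theorem~\ref{thm:rank}.
\end{proof}

\begin{corollary}\label{cor:crs}
Suppose that $x/\beta$ lies in the independent set polytope of $M$.
There is a randomized rule that selects an independent set $I\subseteq X$ such that $\Pr(i\in I)\ge\frac{1-e^{-\beta}}{\beta}\,x_i$ for all $i\in V$.
\end{corollary}

\begin{proof}
By Theorem 3.6 of \citet{dughmi20}, for any distribution and any $\gamma\in(0,1]$, a rule with $\Pr(i\in I)\ge\gamma x_i$ exists if and only if $\E\,r(X\cap A)\ge\gamma\,x(A)$ for all $A\subseteq V$.
The function $S\mapsto r(S\cap A)$ is a matroid rank function, and its concave closure at $x/\beta$ is at least $x(A)/\beta$.
It remains to apply Corollary~\ref{cor:gap}.
\end{proof}

Such a rule is called a contention resolution scheme.
The constant matches the optimal one for independent elements \citep{chekuri14}, which \citet{qiu22} extended, for $\beta=1$, to weak negative regression.

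\section{Gross substitutes}
A gross substitutes valuation need not be a nonnegative combination of matroid rank functions \citep{balkanski18}.
We will show, however, that such a combination touches it from below on all the sets that are optimal at any one nonnegative price vector.

Fix a gross substitutes valuation $f$.
For prices $c\in\R^V$, let $f_c(S)=f(S)-c(S)$, and let $\D(c)$ be the family of maximizers of $f_c$.
The following properties are standard in discrete convex analysis \citep{murota03}, and we include their short proofs.

\begin{proposition}\label{prop:demand}
Let $c,\delta\in\R^V$ and $O\in\D(c)$.
\begin{enumerate}
\item[(a)] The subsets of members of $\D(c)$ are the independent sets of a matroid.
\item[(b)] If $\lambda\le0$, $\delta\ge\lambda\one$, and $\delta_i=\lambda$ for all $i$ in a set $A$, then some $T\in\D(c+\delta)$ contains $O\cap A$.
\item[(c)] If $\lambda\ge0$, then some $T\in\D(c+\lambda\one)$ is contained in $O$.
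\end{enumerate}
\end{proposition}

\begin{proof}
The exchange inequality of Definition~\ref{def:gs} also holds for $f_c$.
Since $O$ maximizes $f_c$, it has two consequences for any set $T$.
\begin{enumerate}
\item[(i)] For $i\in O\setminus T$, we have $f_c(T')\ge f_c(T)$ for $T'=T+i$ or for some $T'=T+i-j$ with $j\in T\setminus O$.
\item[(ii)] For $i\in T\setminus O$, we have $f_c(T')\ge f_c(T)$ for $T'=T-i$ or for some $T'=T-i+j$ with $j\in O\setminus T$.
\end{enumerate}

For (a), let $\mathcal B$ consist of the members of $\D(c)$ of largest cardinality.
An exchange between $S,T\in\mathcal B$ produces two members $S',T'$ of $\D(c)$, and $T'=T+i$ is impossible.
Hence $\mathcal B$ satisfies the basis exchange axiom.
If $T\in\mathcal B$ minimizes $|O\setminus T|$, then $O\subseteq T$ by (i).
Thus every member of $\D(c)$ lies in a basis.

For (b), choose $T\in\D(c+\delta)$ minimizing $|O\setminus T|$.
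If $i\in(O\cap A)\setminus T$, then the set $T'$ from (i) satisfies $\delta(T')\le\delta(T)$.
It therefore belongs to $\D(c+\delta)$, which contradicts the choice of $T$.

For (c), choose $T\in\D(c+\lambda\one)$ minimizing $|T\setminus O|$.
If $i\in T\setminus O$, then the set $T'$ from (ii) satisfies $|T'|\le|T|$, and we reach a contradiction in the same way.
\end{proof}

\begin{proposition}\label{prop:minorant}
For every $c\in\R_{\ge0}^V$ there is a nonnegative combination $h$ of matroid rank functions such that $h\le f$ everywhere and $h=f$ on $\D(c)$.
\end{proposition}

\begin{proof}
We integrate demand along a path of prices.
For $\lambda\in\R$, let $c^\lambda_i=\max\{c_i+\lambda,0\}$ and $A_\lambda=\{i:c_i+\lambda>0\}$, and define
\begin{align*}
r_\lambda(S)=\max_{T\in\D(c^\lambda)}|T\cap S\cap A_\lambda|,
\qquad h(S)=\int_{-\infty}^{\infty}r_\lambda(S)\,d\lambda.
\end{align*}
By Proposition~\ref{prop:demand}(a), each $r_\lambda$ is a matroid rank function.
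It changes at only finitely many values of $\lambda$, and vanishes when $|\lambda|$ is large.
Thus $h$ has the required form.

Let $U_S(\lambda)=\max_{T\subseteq S}\big(f(T)-c^\lambda(T)\big)$.
This function is continuous and piecewise linear.
It equals $f(S)$ for very negative $\lambda$ and $0$ for very positive $\lambda$.
For all but finitely many $\lambda$,
\begin{align}
-U_S'(\lambda)=|T\cap A_\lambda|\qquad\text{for every maximizer }T\text{ in }U_S(\lambda).\label{eq:envelope}
\end{align}

To show that $h(S)\le f(S)$, take any $O\in\D(c^\lambda)$ and raise the prices outside $S$ so much that no maximizer uses these elements.
Proposition~\ref{prop:demand}(b), with a price change of zero on $A=S$, gives a maximizer in $U_S(\lambda)$ that contains $O\cap S$.
By \eqref{eq:envelope}, $r_\lambda(S)\le-U_S'(\lambda)$, and we integrate over $\lambda$.

Now let $O\in\D(c)$.
For $\lambda<0$, the vector $c^\lambda-c$ is at least $\lambda$ everywhere and equals $\lambda$ on $A_\lambda$.
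Part (b) gives $r_\lambda(O)=|O\cap A_\lambda|$, whose integral over $\lambda<0$ is $c(O)$.
For $\lambda>0$ we have $c^\lambda=c+\lambda\one$ and $A_\lambda=V$.
Part (c) and \eqref{eq:envelope} give $r_\lambda(O)\ge-U_V'(\lambda)$, whose integral over $\lambda>0$ is $U_V(0)=f(O)-c(O)$.
Adding the two parts yields $h(O)\ge f(O)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $(f_1+f_2)^+\le f_1^++f_2^+$, the claimed inequality is preserved under nonnegative combinations.
We may therefore assume that $f$ is gross substitutes.
Let $Y$ attain $f^+(x/\beta)$, which is the value of a linear program, and let $c\ge0$ be optimal dual variables for its marginal constraints.
By complementary slackness, $Y\in\D(c)$ with probability one.
With $h$ from Proposition~\ref{prop:minorant}, Corollary~\ref{cor:gap} gives
\begin{align*}
\E f(X)\ge\E h(X)\ge(1-e^{-\beta})\,h^+(x/\beta)\ge(1-e^{-\beta})\,\E h(Y)=(1-e^{-\beta})\,f^+(x/\beta).
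\end{align*}
\end{proof}

The proofs also cover $\alpha$-fractionally log-concave distributions, for which $g_p(z_1^\alpha,\ldots,z_n^\alpha)$ is log-concave for a given $\alpha\in(0,1]$ \citep{alimohammadi21}.
If we use this function in place of $g_p$, then Proposition~\ref{prop:key} and its proof are unchanged, and the tangent pair at $u=0$ becomes $(1,\alpha x)$.
Theorem~\ref{thm:rank} therefore holds with means $\alpha\rho_t$, and Theorem~\ref{thm:main} with the constant $1-e^{-\alpha\beta}$.

\section{Counterexample}
Let $V=\{1,\ldots,N\}\times\{+1,-1\}$.
We write $\sigma_i$ for the sign of an element $i\in V$, and call two elements with the same first coordinate \emph{twins}.
For a set $S$, let $a$ and $b$ denote its numbers of positive and negative elements.
Given $\kappa\in[0,1/2]$, consider the distribution
\begin{align}
p(S)\propto N^{-|S|}\,w_\kappa(a,b),\qquad\text{where }w_\kappa(a,b)=\prod_{\{i,j\}\subseteq S}(1-\kappa\sigma_i\sigma_j).\label{eq:dist}
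\end{align}
Elements of opposite signs attract each other, so $p$ is not log-submodular for $\kappa>0$.
Pairwise models of this kind were related to Lorentzian polynomials by \citet{lee25}.

Given an integer $m\ge2$, let $P(a,b)$ be the number of paths from $(a,b)$ to $(m,m)$ with steps $(1,0)$ and $(0,1)$, and let $B=P(0,0)=\binom{2m}{m}$.
Define
\begin{align}
f(S)=1-\frac{R(S)}{B-1},\qquad
R(S)=\begin{cases}0&\text{if $S$ contains twins,}\\ \max\{P(a,b)-1,\,0\}&\text{otherwise.}\end{cases}\label{eq:func}
\end{align}

\begin{proposition}\label{prop:slc}
The distribution \eqref{eq:dist} is SLC.
\end{proposition}

\begin{proof}
We use Theorems 2.25 and 2.30 of \citet{branden20}.
They imply that a homogeneous polynomial of degree $q\ge2$ with nonnegative coefficients is SLC if its support is M-convex and the Hessian of each partial derivative of order $q-2$ has at most one positive eigenvalue.
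For $q\ge2N$, let
\begin{align*}
G_q(t,z)=\sum_{S\subseteq V}p(S)\,z^S\frac{t^{q-|S|}}{(q-|S|)!}.
\end{align*}
Its support consists of the integer points of a box with a fixed coordinate sum, and is therefore M-convex.
Each nonzero derivative of order $q-2$ has the form
\begin{align*}
\tfrac12p(S)t^2+\sum_{i\notin S}p(S+i)\,tz_i+\sum_{\{i,j\}\subseteq V\setminus S}p(S+i+j)\,z_iz_j.
\end{align*}
Divide its Hessian by $p(S)$, and multiply the row and column of each $z_i$ by $p(S)/p(S+i)$.
The result is
\begin{align*}
\one\one^\top-\begin{bmatrix}0&0\\0&\kappa\,\sigma\sigma^\top+(1-\kappa)I\end{bmatrix},
\end{align*}
where $\sigma=(\sigma_i)_{i\notin S}$.
This is a matrix of rank one minus a positive semidefinite matrix, so it has at most one positive eigenvalue.
Hence $G_q$ is SLC.
As $q\to\infty$, the polynomials $q!\,q^{-q}G_q(q,z)$ converge to $g_p(z)$ coefficientwise, and the claim follows.
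\end{proof}

\begin{proposition}\label{prop:submodular}
The function $f$ in \eqref{eq:func} is a submodular valuation.
\end{proposition}

\begin{proof}
For $(a,b)\ne(m,m)$ we have $P(a,b)=P(a+1,b)+P(a,b+1)$.
In particular, $P$ and $R$ are nonincreasing, and $R(\varnothing)=B-1$, so $f$ is a valuation.
It remains to show, for distinct $i,j\notin S$, that
\begin{align*}
R(S)+R(S+i+j)\ge R(S+i)+R(S+j).
\end{align*}
If a term on the right is zero, this follows from monotonicity.
Assume that both are positive.
Then neither $S+i$ nor $S+j$ contains twins, and each has fewer than $m$ elements of either sign.
If $i$ and $j$ have opposite signs, the recurrence gives $R(S)=R(S+i)+R(S+j)+1$.
If both are positive, then $S+i+j$ contains no twins, and the inequality follows from
\begin{align*}
P(a,b)-P(a+1,b)=P(a,b+1)\ge P(a+1,b+1)=P(a+1,b)-P(a+2,b).
\end{align*}
The case of two negative elements is symmetric.
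\end{proof}

\begin{proposition}\label{prop:violation}
Let $m$ be sufficiently large and $\kappa=m^{-2}$.
For all sufficiently large $N$, we have $\E f(X)<(1-1/e)f^+(x)$.
\end{proposition}

\begin{proof}
Write $s=a+b$ and
\begin{align*}
\psi(a,b)=-\sum_{\{i,j\}\subseteq S}\sigma_i\sigma_j=\frac{s-(a-b)^2}{2},
\end{align*}
so that $w_\kappa\le e^{\kappa\psi}\le e^{s}$.
Under $p$, the probability of the counts $(a,b)$ is proportional to $\binom Na\binom NbN^{-s}w_\kappa(a,b)$.
By dominated convergence, as $N\to\infty$ this law and its mean converge to those of the law proportional to $w_\kappa(a,b)/(a!\,b!)$.
We denote expectation under the limit by $\E_\kappa$.
Given the counts, $X$ contains twins with probability at most $ab/N$.
Setting $\varphi=P/B\in[0,1]$, we conclude that
\begin{align}
\limsup_{N\to\infty}\E f(X)\le\frac{B}{B-1}\big(1-\E_\kappa\varphi\big).\label{eq:upper}
\end{align}
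By symmetry, all marginals equal $\E|X|/(2N)$.
Let $Y$ be a uniformly random pair of twins with probability $\min\{1,\E|X|/2\}$, and empty otherwise.
Its marginals are at most $x$, and $f$ equals $1$ on a pair of twins, so
\begin{align}
\liminf_{N\to\infty}f^+(x)\ge\min\{1,\E_\kappa s/2\}.\label{eq:lower}
\end{align}

We now expand in $\kappa$; all implied constants below are absolute.
Every factor of $w_\kappa$ is at least $1/2$, so $|\partial_\kappa^2w_\kappa|\le4\binom s2^2w_\kappa\le s^4e^s$.
Hence $w_\kappa=1+\kappa\psi+O(\kappa^2s^4e^s)$.
Under $\E_0$, the size $s$ is Poisson with mean $2$ and the signs are independent and uniform, so $\E_0[\psi\mid s]=0$.
It follows that $\E_0w_\kappa=1+O(\kappa^2)$, and that
\begin{align}
\E_\kappa s=2+O(\kappa^2),\qquad
\E_\kappa\varphi=\E_0\big[\varphi\,(1+\kappa\psi)\big]+O(\kappa^2).\label{eq:expand}
\end{align}

To evaluate the last expectation, arrange $m$ plus signs and $m$ minus signs in a uniformly random order.
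For $s\le2m$, the first $s$ signs have counts $(a,b)$ with probability $\binom sa\varphi(a,b)$, while $\varphi=0$ for $s>2m$.
The product of the signs in two distinct positions has mean $-1/(2m-1)$.
Therefore
\begin{align*}
\E_0\big[\varphi\,(1+\kappa\psi)\big]
=e^{-2}\sum_{s=0}^{2m}\frac1{s!}\left(1+\frac{\kappa}{2m-1}\binom s2\right)
\ge\frac1e-\frac1{(2m)!}+\frac{\kappa}{4e^2m},
\end{align*}
where the last term comes from $s=2$.
Combining this with \eqref{eq:upper}--\eqref{eq:expand}, and using $\kappa=m^{-2}$ and $B\ge2^m$, we get
\begin{align*}
\limsup_{N\to\infty}\frac{\E f(X)}{f^+(x)}\le1-\frac1e-\frac1{4e^2m^3}+O(m^{-4}).
\end{align*}
This is smaller than $1-1/e$ for large $m$.
\end{proof}

Propositions~\ref{prop:slc}--\ref{prop:violation} prove Theorem~\ref{thm:counter}.
The violation is small, and we have not determined the best constant for general submodular valuations.

\section{Illustration}\label{sec:illustration}
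The smallest case already shows why a comparison with independent elements cannot prove Theorem~\ref{thm:main}.
Take $r(S)=\min\{1,|S|\}$ on two elements, and the distributions
\begin{align}
g_p(z_1,z_2)=(1-\rho/2-t)+t\,(z_1+z_2)+(\rho/2-t)\,z_1z_2,\label{eq:family}
\end{align}
for $0\le\rho\le2$ and $0\le t\le\min\{\rho/2,1-\rho/2\}$.
The density of the marginals is $\rho$, and $\E\,r(X)=\rho/2+t$.

Such a distribution is log-submodular exactly when $p(\varnothing)p(\{1,2\})\le t^2$.
This is equivalent to $\E\,r(X)\ge\rho-\rho^2/4$, the value under independence.
Computing the Hessian of $\log g_p$ shows that it is SLC exactly when $p(\varnothing)p(\{1,2\})\le2t^2$, which is equivalent to
\begin{align*}
\E\,r(X)\ge\frac{\rho-1+\sqrt{1+2\rho-\rho^2}}{2}.
\end{align*}
Figure~\ref{fig:regions} displays both regions.
Conditioning the example of \citet{gotovos19} on the absence of its third element gives $\rho=12/13$ and $t=3/13$.
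Its expected rank is $117/169$, which lies below the independent value $120/169$ and above $1-e^{-12/13}\approx0.60$.

\begin{figure}[tb]
\centering
\begin{tikzpicture}
\begin{axis}[width=4.4in,height=3.2in,xmin=0,xmax=2,ymin=0,ymax=1.05,
xlabel={$\rho$},ylabel={$\E\,r(X)$},domain=0:2,samples=101,
legend cell align=left,legend pos=south east]
\addplot[name path=best,draw=none,forget plot]{min(1,x)};
\addplot[name path=ind,draw=none,forget plot]{x-x^2/4};
\addplot[name path=slc,draw=none,forget plot]{(x-1+sqrt(1+2*x-x^2))/2};
\addplot[fill=RoyalBlue!35] fill between[of=best and ind];
\addlegendentry{log-submodular}
\addplot[fill=Orange!70] fill between[of=ind and slc];
\addlegendentry{SLC, not log-submodular}
\addplot[black,thick,dashed]{1-exp(-x)};
\addlegendentry{$1-e^{-\rho}$}
\addplot[only marks,mark=*,mark size=1.3pt,forget plot] coordinates {(0.9231,0.6923)};
\end{axis}
\end{tikzpicture}
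\caption{Expected ranks in the family \eqref{eq:family}.
Independent sampling forms the border between the two regions, and the dot is the conditioned example of \citet{gotovos19}.
By Theorem~\ref{thm:rank}, the dashed curve bounds $\E\,r(X)/k$ from below for every SLC distribution and every matroid in which all densities equal $\rho$.}
\label{fig:regions}
\end{figure}

\end{document}
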